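# Low-Rank Evolution Strategies at Random Weights: An Exact Threshold and the Optimal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank perturbations make Evolution Strategies (ES) affordable for large networks, at the price of a biased update. The high-dimensional consistency theorem for the rank-$r$ method EGGROLL needs a Lipschitz Hessian and, in general, far less noise than dense ES tolerates. We determine the bias in mean square over a random $m\times n$ weight matrix, for Gaussian low-rank factors. With noise scale $\sigma$ and weight scale $\tau$, the governing quantity is $\lambda=\sigma^2\sqrt{mn}/(r\tau^2)$. For objectives with slowly varying gradient, the largest limiting relative bias is exactly $\lambda/(1-\lambda)$ below the spiked-matrix threshold $\lambda=1$, and is unbounded from that point on. At the usual initialisation scale, rank-one EGGROLL therefore linearises with the same smoothness, noise range and rate as dense ES. For arbitrary bounded objectives, we find the largest bias up to universal constants, simultaneously in $m,n,r,\sigma$ and $\tau$.

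## 1 Introduction

Evolution Strategies estimate an ascent direction from fitness evaluations alone, so they parallelise well and apply to non-differentiable models (Salimans et al., 2017). EGGROLL (Sarkar et al., 2025) replaces the dense Gaussian perturbation of an $m\times n$ weight matrix by a product of two thin matrices. It works well in experiments even at rank one.

However, its guarantees are much weaker than those of dense ES. Let $d=mn$. Theorem 3 of Sarkar et al. assumes an $L_d$-Lipschitz Hessian and places the update within $\mathcal O(L_d\sigma^2d^2)$ of the gradient, up to a tail term. For $L_d\asymp1$ this requires $\sigma=o(d^{-1})$. Their Theorem 1, for dense ES, needs only a Hölder gradient and $\sigma=o(d^{-1/2})$. Their Theorem 4 gives an $\mathcal O(r^{-1})$ bias for bounded fitness, but fixes $m$ and $n$, so it does not address $r\ll\min(m,n)$.

Their high-dimensional theorems are stated at randomly initialised weights, but the proofs do not use that randomness. We use it to obtain three results.

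- **Consistency without second derivatives** (Theorem 1). We prove a non-asymptotic bound at every rank, for locally Lipschitz fitness and weight laws with Lipschitz score. At the usual initialisation scale it covers the whole range $\sigma=o(d^{-1/2})$. It also improves $L_d\sigma^2d^2$ to $(1+L_d)\sigma^2d$.
- **An exact threshold** (Theorem 2). The leading constant of this bound and the point at which it blows up are both optimal.
- **The optimal rank** (Theorem 3). We give matching upper and lower bounds for bounded fitness. For $n\times n$ weights at the usual scale and $\sigma=d^{-1/2}$, the required rank has order $\sqrt n$.

Our bounds are mean-square over the weights and assume Gaussian factors. Those of Sarkar et al. are pointwise and allow other factor laws, and we do not subsume those aspects.

## 2 Preliminaries

### 2.1 Evolution Strategies for Matrix Parameters

Transposing if necessary, assume $n\le m$. Let $A\in\mathbb R^{m\times r}$, $B\in\mathbb R^{n\times r}$ and $G\in\mathbb R^{m\times n}$ have independent standard normal entries, and put $E=AB^\top/\sqrt r$. For a fitness $f:\mathbb R^{m\times n}\to\mathbb R$ and $\sigma>0$, let $J(W)=\mathbb Ef(W+\sigma G)$. The expected dense and low-rank updates are
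$$\nabla J(W)=\frac1\sigma\mathbb E[G\,f(W+\sigma G)],\qquad \hat g(W)=\frac1\sigma\mathbb E[E\,f(W+\sigma E)].$$

### 2.2 Random Weights

We evaluate the updates at a random matrix $M$, independent of $A,B,G$. We write $|\cdot|$ for the Frobenius norm of any array, and
$$\|F\|=\big(\mathbb E|F(M)|^2\big)^{1/2}.$$

## 3 Related Work

### 3.1 Low-Rank Evolution Strategies

The closest work after Sarkar et al. is Kaya and Hashemi (2026), who also take Gaussian factors. They express $\hat g$ as a resolvent applied to a smoothed gradient, and bound the difference between the two in $L^2$ using third derivatives. For fixed matrix size they expand $\hat g$ in $\sigma$ and in $1/r$, showing that the order $1/r$ is tight.

Our Lemma 1 is their resolvent identity split into two first-order equations. Our Lemma 6 is a version of their rank expansion with explicit dependence on dimension. The threshold and the joint dependence on rank, dimension and weight scale are, to our knowledge, new.

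### 3.2 Random Matrices

Averaging over a random input follows smoothed analysis (Spielman and Teng, 2004). Li and Woodruff (2021) show that $E$ is close to $G$ in total variation when $r\gg mn$.

Our threshold coincides with the BBP transition (Baik et al., 2005), in the rectangular form of Benaych-Georges and Nadakuditi (2012). Our extremal objectives are built from the bipartite signed cycles that Banerjee and Ma (2018) use to analyse spike detection. Their gradients are self-avoiding walk polynomials, as in Hopkins and Steurer (2017).

## 4 Analysis

*Appendices A to D contain the proofs.*

Section 4.1 treats fixed rank and growing dimension. Section 4.2 drops all continuity and determines how large the rank must be.

### 4.1 High-Dimensional EGGROLL

**Assumption 1 (Lipschitz Score).** $M$ has finite moments of all orders and a density $e^{-V}$, where $V$ is smooth and $-\tau^{-2}I\preceq\nabla^2V\preceq\tau^{-2}I$ for some $\tau>0$.

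This holds for $\mathcal N(M_0,\tau^2I_d)$ with any centre $M_0$. It also allows dependent entries and laws that depend on $f$. For example, let $f$ be smooth and bounded above, with $\|\nabla^2f\|_{\rm op}\le L$. The stationary law of Langevin training with weight decay is proportional to $\exp(\beta f(W)-|W|^2/2\tau_0^2)$, and it qualifies with $\tau^{-2}=\tau_0^{-2}+\beta L$.

**Assumption 2 (Locally Lipschitz Fitness).** $f$ is locally Lipschitz, and $|\nabla f|$ is bounded almost everywhere by a polynomial.

The polynomial does not enter our bounds. These depend on
$$\lambda=\frac{\sigma^2\sqrt{mn}}{r\tau^2},\qquad 
\omega^2=\max_{X\in\{E,G\}}\mathbb E\left|\frac{\nabla f(M+\sigma X)+\nabla f(M-\sigma X)}2-\nabla f(M)\right|^2 .$$
The modulus $\omega$ can be small even when $f$ has kinks. Take $f(W)=\sum_ic_i\max\{0,(Wx)_i\}$ with unit vectors $c,x$, and $M\sim\mathcal N(M_0,\tau^2I_d)$. Each unit changes sign with probability at most $\sigma/\tau$, so $\omega^2\le\sigma/\tau$.

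**Theorem 1 (EGGROLL Linearisation).** *Let Assumptions 1 and 2 hold, and suppose $\bar\lambda:=\lambda\sqrt{1+1/(4n)}<1$. Then*
$$\|\hat g-\nabla f\|\le\frac{\bar\lambda\|\nabla f\|+4\omega}{1-\bar\lambda},\qquad 
\|\hat g-\nabla J\|\le\frac{\bar\lambda\|\nabla f\|+5\omega}{1-\bar\lambda}.$$

The usual initialisation has variance of order $1/\text{fan-in}$. For bounded aspect ratio this gives $\tau^{-2}=\mathcal O(\sqrt d)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\tau^{-2}=\mathcal O(\sqrt d)$, $\|\nabla f\|=\mathcal O(1)$ and $\sigma=o(d^{-1/2})$. Uniformly in $r\ge1$, both $\|\hat g-\nabla f\|$ and $\|\hat g-\nabla J\|$ are:*

1. *$\mathcal O((\sigma\sqrt d)^\alpha)$, if $\nabla f$ is $\alpha$-Hölder, $0<\alpha\le1$, with constant $L=\mathcal O(1)$ on every ball of a fixed radius $\rho$;*
2. *$\mathcal O((1+L_d)\sigma^2d)$, if $\nabla^2f$ is $L_d$-Lipschitz in operator norm.*

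*For fixed $r$ and $\alpha=1$, the first rate is attained, and consistency can fail when $\sigma\asymp d^{-1/2}$.*

The first rate is the one Sarkar et al. prove for dense ES. For their smaller initialisation $\tau^2=1/d$, Theorem 1 still gives consistency for Hölder gradients whenever $\sigma=o(d^{-3/4})$.

We next show that the role of $\lambda$ is exact. Call a sequence $(f_d)$ *admissible* if each term satisfies Assumption 2, $\|\nabla f_d\|=1$, and $\omega\to0$. Dense ES linearises along every such sequence, because $\|\nabla J-\nabla f\|\le\omega$.

**Theorem 2 (Exact Threshold).** *Fix $r$ and let $M\sim\mathcal N(0,\tau^2I_d)$. Suppose $m\ge n\to\infty$ and $\lambda\to\lambda_*<\infty$. Then*
$$\sup_{(f_d)\ \mathrm{admissible}}\ \limsup_{d\to\infty}\|\hat g-\nabla J\|=
\begin{cases}\lambda_*/(1-\lambda_*),&\lambda_*<1,\\ \infty,&\lambda_*\ge1.\end{cases}$$

This yields three regimes.

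**Regime I (Consistency):** If $\lambda_*=0$, the two updates agree asymptotically on every admissible sequence.

**Regime II (Bounded Bias):** If $0<\lambda_*<1$, a bias can persist, and its largest size is $\lambda_*/(1-\lambda_*)$.

**Regime III (Divergence):** If $\lambda_*\ge1$, the EGGROLL update can be arbitrarily large while the dense update converges to the gradient.

The nonzero singular values of $\sigma E$ are about $\sigma\sqrt{mn/r}$. When $m/n$ converges, they create outliers in the spectrum of $M+\sigma E$ once they exceed $\tau(mn)^{1/4}$ (Benaych-Georges and Nadakuditi, 2012). That condition is $\lambda>1$.

### 4.2 Rank Analysis

**Assumption 3 (Gaussian Weights).** $M=M_0+\tau Z$, where $M_0$ is fixed, $\tau\ge0$, and $Z$ has independent standard normal entries.

Put $\eta=\min\{1,\sigma/\tau\}$, with $\eta=1$ if $\tau=0$, and
$$\Lambda=1+\eta^2(m+n)+\eta^3mn .$$

**Theorem 3 (Optimal Rank).** *There are universal constants $c,C>0$ such that, under Assumption 3, for all $m,n,r,\sigma,\tau$ and $M_0$,*
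$$c\min\Big\{1,\frac\Lambda r\Big\}\le\sup_{f\ \mathrm{Borel},\ |f|\le1}\sigma\|\hat g-\nabla J\|\le C\min\Big\{1,\frac\Lambda r\Big\}.$$

The factor $\sigma$ normalises the updates, each of which has norm at most $1/\sigma$. Thus a rank of order $\Lambda/\varepsilon$ is necessary and sufficient for a small error $\varepsilon$ on every bounded fitness. For $m=n$:

| Weights | Noise scale | Required rank |
|---|---|---|
| $\tau=0$ | any | $\Theta(n^2/\varepsilon)$ |
| $\tau^2=1/n$ | $\sigma=d^{-1/2}$ | $\Theta(\sqrt n/\varepsilon)$ |
| $\tau^2=1/n$ | $\sigma\le d^{-7/12}$ | $\Theta(1/\varepsilon)$ |

The last two rows allow $r\ll n$, where the laws of $E$ and $G$ are mutually singular. They include discontinuous objectives, for which neither update need be close to $\nabla f$.

## 5 Conclusion

At random weights, fixed-rank EGGROLL is governed by a spiked-matrix threshold, and well below it the method needs no more regularity than dense ES. Without regularity, the necessary rank has order $\Lambda$. Non-Gaussian factors, and the weight laws that arise along a finite-population training run, remain open.

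## A Notation

Constants $c,C>0$ are universal and may change between lines. The inner product $\langle\cdot,\cdot\rangle$ is that of $\|\cdot\|$. We write $\partial_{ij}=\partial/\partial W_{ij}$, and $\nabla^jF$ for the array of $j$th partial derivatives. A function is *regular* if it is smooth and its derivatives of all orders $j\ge0$ have polynomial growth.

For matrix-valued functions $\Theta$ with $n$ rows and $U$ with $m$ rows, set
$$(\mathsf D\Theta)_{il}=\sum_j\partial_{ij}\Theta_{jl},\quad(\mathsf D^\top U)_{jl}=\sum_i\partial_{ij}U_{il},\quad\mathcal K=\mathsf D\mathsf D^\top,\quad\operatorname{div}U=\sum_{i,j}\partial_{ij}U_{ij}.$$

We use Bessel's inequality in this form: if $\mathbb E\xi\xi^\top\preceq aI$, then $\sum_i|\mathbb E[\xi_iY]|^2\le a\,\mathbb E|Y|^2$. The entries of $E$ are orthonormal, as are those of $G$. Hence
$$\sigma^2|\hat g(W)|^2\le\mathbb Ef(W+\sigma E)^2,\qquad\sigma^2|\nabla J(W)|^2\le\mathbb Ef(W+\sigma G)^2.\tag{1}$$

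Let $\|\cdot\|_\gamma$ be the $L^2$ norm under the standard Gaussian law, and let $F=\sum_kF_k$ be the decomposition by Hermite degree. We use the following standard facts (Janson, 1997).

- The operator $\partial_{ij}$ lowers the degree by one and has adjoint $\delta_{ij}=W_{ij}-\partial_{ij}$.
- Polynomials of bounded degree have $L^p$ norm at most a dimension-free multiple of their $L^2$ norm (hypercontractivity).
- We have $\|\nabla^jF_k\|_\gamma^2=k(k-1)\cdots(k-j+1)\|F_k\|_\gamma^2$. Consequently, for $0<a\le1$ and $p\le5$,
$$\sum_k(1+a^2k)^p\|F_k\|_\gamma^2\le C\sum_{j=0}^pa^{2j}\|\nabla^jF\|_\gamma^2.\tag{2}$$

For real polynomials $\phi$ and $u$, the Newman–Shapiro–Reznick identity (Reznick, 1993) reads, in the Hermite basis,
$$\|\phi(\delta)u\|_\gamma^2=\sum_{j\ge0}\frac1{j!}\|(\nabla^j\phi)(\partial)u\|_\gamma^2.\tag{3}$$

## B Matrix Update Identities

Let $S=BB^\top/r$, and define
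$$J_{\rm LR}(W)=\mathbb Ef(W+\sigma E),\qquad \Theta(W)=\mathbb E[(S-I)f(W+\sigma E)].$$

**Lemma 1** (after Kaya and Hashemi, 2026). *Under Assumption 2, almost everywhere,*
$$\hat g=\nabla J_{\rm LR}+\mathsf D\Theta,\qquad\Theta=\frac{\sigma^2}r\mathsf D^\top\hat g .$$

*Proof.* For regular $f$, Gaussian integration by parts in $A_{iq}$ and in $B_{jq}$ gives, respectively,
$$\hat g_{il}=\frac1{\sigma\sqrt r}\sum_q\mathbb E[A_{iq}B_{lq}f]=\sum_j\mathbb E[S_{jl}\,\partial_{ij}f],$$
$$\Theta_{jl}=\frac\sigma{r^{3/2}}\sum_{q,i}\mathbb E[B_{lq}A_{iq}\,\partial_{ij}f]=\frac{\sigma^2}r\sum_i\partial_{ij}\hat g_{il},$$
where $f$ is evaluated at $W+\sigma E$. The maps $f\mapsto\hat g,J_{\rm LR},\Theta$ commute with mollification, so in general the identities hold as distributions. All three functions are locally Lipschitz, so the identities hold almost everywhere. ∎

We also record one example. The characteristic function of $E_{ij}$ is $(1+t^2/r)^{-r/2}$. Differentiate it at $t=1$, and use invariance under sign changes of rows and columns. For $f(W)=e^{\mathrm iW_{ij}/\sigma}$ this gives
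$$\nabla J-\hat g=a_r\nabla f,\qquad a_r=e^{-1/2}-(1+1/r)^{-1-r/2}\ge\frac1{7r}.\tag{4}$$
The inequality follows from $(1+1/r)^{r+1}\ge e$ and $1-(1+1/r)^{-1/2}\ge1/(4r)$.

## C High-Dimensional Analysis

Replacing $(f,M,\sigma)$ by $(f(\tau\,\cdot)/\tau,\,M/\tau,\,\sigma/\tau)$, we take $\tau=1$.

### C.1 EGGROLL Linearisation

Under Assumption 1 the adjoint of $\partial_{ij}$ is $\delta_{ij}=(\partial_{ij}V)-\partial_{ij}$, and these adjoints commute. We first apply the classical second-moment formula for a divergence.

**Lemma 2.** *For matrix-valued $u\in C_c^\infty$ of the appropriate shape, the adjoints of $\mathsf D$ and $\mathsf D^\top$ satisfy*
$$\|\mathsf D^*u\|^2\le n\|u\|^2+\|\nabla u\|^2,\qquad\|(\mathsf D^\top)^*u\|^2\le m\|u\|^2+\|\nabla u\|^2.$$

*Proof.* It suffices to treat one column, for which $(\mathsf D^*u)_j=\sum_i\delta_{ij}u_i$. Since $[\partial_{ij},\delta_{kj}]=\partial_{ij}\partial_{kj}V$,
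$$\Big\|\sum_i\delta_{ij}u_i\Big\|^2=\sum_{i,k}\langle u_i,(\partial_{ij}\partial_{kj}V)u_k\rangle+\sum_{i,k}\langle\partial_{kj}u_i,\partial_{ij}u_k\rangle\le\|u\|^2+\sum_{i,k}\|\partial_{kj}u_i\|^2 .$$
Sum over $j\le n$. The second bound follows by exchanging rows and columns. ∎

Pointwise, one only has $|\mathsf DF|^2\le n|\nabla F|^2$. Averaging moves the factor $n$ off the derivative.

**Lemma 3.** *If $F$ is locally Lipschitz and $\|F\|,\|\nabla F\|<\infty$, then*
$$\|\mathsf DF\|^2\le\Big(1+\frac1{4n}\Big)\big(n\|F\|^2+\|\nabla F\|^2\big).$$
*The same holds for $\mathsf D^\top$, with $m$ in place of $n$.*

*Proof.* Let $\mathcal L=\sum_{i,j}\delta_{ij}\partial_{ij}$ and $u\in C_c^\infty$. Since the $\delta_{ij}$ commute,
$$\langle\mathsf DF,(n+\mathcal L)u\rangle=n\langle F,\mathsf D^*u\rangle+\sum_{i,j}\langle\partial_{ij}F,\mathsf D^*\partial_{ij}u\rangle .$$
By Cauchy–Schwarz and Lemma 2, the square of this is at most
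$$\big(n\|F\|^2+\|\nabla F\|^2\big)\big(n^2\|u\|^2+2n\|\nabla u\|^2+\|\nabla^2u\|^2\big).$$
For each entry of $u$, the commutator in Lemma 2 gives Bochner's formula
$$\|\mathcal Lu\|^2=\|\nabla^2u\|^2+\langle\nabla u,\nabla^2V\,\nabla u\rangle.$$
As $\nabla^2V\succeq-I$, the second factor is at most $\|(n+\mathcal L)u\|^2+\|\nabla u\|^2$. Moreover,
$$4n\|\nabla u\|^2=\|(n+\mathcal L)u\|^2-\|(n-\mathcal L)u\|^2\le\|(n+\mathcal L)u\|^2.$$
For smooth $V$ on $\mathbb R^d$, the nonnegative operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, §3.2). Thus $(n+\mathcal L)C_c^\infty$ is dense in $L^2(e^{-V})$, and the claim follows by duality. The proof for $\mathsf D^\top$ is identical. ∎

**Proof of Theorem 1.** The quantities $w=n\|\Theta\|^2$, $x=\|\nabla\Theta\|^2$ and $y=\lambda^2\|\hat g\|^2$ are finite by polynomial growth. Lemmas 1 and 2 give, for $u\in C_c^\infty$,
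$$\langle\Theta,u\rangle=\frac{\sigma^2}r\langle\hat g,(\mathsf D^\top)^*u\rangle\le\frac{\sigma^2}r\|\hat g\|\big(m\|u\|^2+\|\nabla u\|^2\big)^{1/2}.$$
By cutting off and mollifying, let $u\to\Theta$ and $\nabla u\to\nabla\Theta$ in $L^2$. Squaring and using $n\le m$ gives $w^2\le y(w+x)$. Since $w^2\ge(w-x)(w+x)$, we obtain $w\le y+x$. Lemma 3 now yields
$$\|\hat g-\nabla J_{\rm LR}\|^2\le\Big(1+\frac1{4n}\Big)(y+2x)\le\bar\lambda^2\|\hat g\|^2+\frac52x .$$

Let $\Xi=\frac12\nabla f(M+\sigma E)+\frac12\nabla f(M-\sigma E)-\nabla f(M)$. The matrix $S-I$ is centred and is unchanged by $A\mapsto-A$. Therefore
$$\partial_{ij}\Theta(M)=\mathbb E[(S-I)\,\Xi_{ij}\mid M],\qquad(\nabla J_{\rm LR}-\nabla f)(M)=\mathbb E[\Xi\mid M].$$
For any matrix $H$, $\operatorname{Var}\operatorname{tr}(HS)\le2|H|^2/r$. Bessel's inequality thus gives $x\le2\omega^2$, and Jensen's gives $\|\nabla J_{\rm LR}-\nabla f\|\le\omega$. Hence
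$$\|\hat g-\nabla f\|\le\bar\lambda\|\hat g\|+(1+\sqrt5)\omega\le\bar\lambda\|\nabla f\|+\bar\lambda\|\hat g-\nabla f\|+4\omega .$$
Rearranging proves the first bound. Jensen's inequality also gives $\|\nabla J-\nabla f\|\le\omega$, which proves the second. ∎

**Proof of Corollary 1.** In the original units, $\lambda=\mathcal O(\sigma^2d)=o(1)$. For $X\in\{E,G\}$ we have $\mathbb E|X|^2=d$. Also $\mathbb E|X|^4\le9d^2$, since $\mathbb EX_{ij}^4\le9$.

In case 1, subdividing a segment gives
$$|\nabla f(W+H)-\nabla f(W)|\le L\big(|H|^\alpha+2\rho^{\alpha-1}|H|\big),$$
so $\omega=\mathcal O((\sigma\sqrt d)^\alpha)$. In case 2, Taylor's theorem gives $\omega\le\frac32L_d\sigma^2d$. Apply Theorem 1.

For sharpness, take centred Gaussian $M$ and $f(W)=\sigma^2\sum_{i,j}\sin(W_{ij}/\sigma)$. Its gradient is $1$-Lipschitz, and $\sigma^2d/2\le\|\nabla f\|^2\le\sigma^2d$. By (4), $\|\hat g-\nabla J\|\ge\|\nabla f\|/(7r)$. Since $\nabla J=e^{-1/2}\nabla f$, the distance $\|\hat g-\nabla f\|$ is larger still. ∎

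### C.2 The Critical Threshold

**Proof of Theorem 2.** Theorem 1 gives the upper bound. For the lower bound, regard the entries of $W$ as edges of the complete bipartite graph on rows and columns. For a path $\pi$, let $W^\pi$ be the product of its entries. Define $\Pi_k(W)_{il}=\sum_\pi W^\pi$, summing over self-avoiding paths with $2k+1$ edges from row $i$ to column $l$.

We have $\Pi_0=\nabla(|W|^2/2)$. For $k\ge1$, $\Pi_k$ is the gradient of the sum of the products along all cycles of length $2k+2$. Distinct multilinear monomials are orthonormal, so the fields
$$e_k=\Pi_k\Big/\prod_{j=0}^k\sqrt{(m-j)(n-j)}$$
are orthonormal. Fix $K$, and choose the polynomial $f$ with $\nabla f=K^{-1/2}\sum_{k<K}e_k$. Then $\|\nabla f\|=1$.

*The two updates.* Any nonempty set of edges of a path has a vertex of degree one. Changing the sign of that row or column preserves the law of $X\in\{E,G\}$. Hence
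$$\mathbb E\,e_k(W+\sigma X)=e_k(W),\tag{5}$$
so $\nabla J=\nabla J_{\rm LR}=\nabla f$. By Lemma 1, $\hat g=\sum_{j\ge0}(\sigma^2\mathcal K/r)^j\nabla f$, a finite sum.

In $(\mathcal K\Pi_k)_{il}=\sum_{i',j}\partial_{ij}\partial_{i'j}(\Pi_k)_{i'l}$, the derivatives must delete the first two edges of a path starting at $i'$. Each remaining path has $(m-k)(n-k)$ extensions. Thus $\mathcal Ke_0=0$ and
$$\frac{\sigma^2}r\mathcal Ke_k=\lambda\sqrt{(1-k/m)(1-k/n)}\;e_{k-1}\qquad(k\ge1).$$
It follows that
$$\lim_{d\to\infty}\|\hat g-\nabla J\|^2=\frac1K\sum_{p=0}^{K-1}\Big(\sum_{j=1}^p\lambda_*^j\Big)^2 .$$
As $K\to\infty$, this tends to $\lambda_*^2/(1-\lambda_*)^2$ if $\lambda_*<1$, and to infinity otherwise.

*Admissibility.* It remains to show $\omega\to0$ for fixed $K$. Implied constants may now depend on $K,r,\lambda_*$. Let $Y=M+\sigma X$. By (5),
$$\mathbb E|e_k(Y)-e_k(M)|^2=\mathbb E|e_k(Y)|^2-1,$$
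so it suffices to prove $\mathbb E|e_k(Y)|^2\to1$.

Fix a path $\pi$. Let $\pi'$ have the same length and endpoints, with $p$ edges outside $\pi$. Averaging over $M$ first,
$$\mathbb E[Y^\pi Y^{\pi'}]=\mathbb E\Big[\prod_{e\in\pi\cap\pi'}(1+\sigma^2X_e^2)\prod_{e\in\pi\triangle\pi'}\sigma X_e\Big].$$
Here $\sigma^2=r\lambda/\sqrt d=\mathcal O(1/n)$. By Hölder's inequality the expectation is $1+\mathcal O(1/n)$ if $p=0$, and $\mathcal O(\sigma^{2p})$ otherwise.

For $p\ge1$ there are $\mathcal O(d^{p/2}/n)$ choices of $\pi'$. Indeed, its vertices on $\pi$, and their positions, can be chosen in $\mathcal O(1)$ ways. A maximal run of $v\ge1$ vertices outside $\pi$ alternates between rows and columns, so it has at most $d^{(v+1)/2}/n$ labellings. It uses $v+1$ edges outside $\pi$, and different runs use different edges. If there is no run, use $1\le d^{p/2}/n$.

Since $\sigma^{2p}d^{p/2}=(r\lambda)^p$, we get $\sum_{\pi'}\mathbb E[Y^\pi Y^{\pi'}]=1+\mathcal O(1/n)$. Averaging over $\pi$ finishes the proof. ∎

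## D Rank Analysis

We now work under Assumption 3 and rescale so that $\sigma=1$. Define
$$\|F\|_{[p]}=\max_{0\le j\le p}\ \sup_{M_0}\|\nabla^jF\|.$$
These norms are translation invariant, so convolution with a probability measure does not increase them. Put
$$\mathcal C(z)=zz^\top z,\qquad P(z)=\operatorname{tr}\big((z^\top z)^2\big).$$
Then $\nabla P=4\mathcal C$, $\operatorname{div}\mathcal KU=\sum_{a,b}\mathcal C_{ab}(\partial)U_{ab}$, and $\operatorname{div}\mathcal K\nabla=P(\partial)$. Also,
$$\partial_{ij}\mathcal C_{ab}(z)=\mathbf 1_{a=i}(z^\top z)_{jb}+z_{aj}z_{ib}+\mathbf 1_{b=j}(zz^\top)_{ai}.\tag{6}$$

### D.1 Operator and Smoothing Bounds

**Lemma 4.** *If the $m\times n$ matrix field $U$ has pure Hermite degree $k$, then*
$$\|\operatorname{div}\mathcal KU\|_\gamma^2\le C(k^3+km^2+d^2)\|U\|_\gamma^2.\tag{7}$$
*For every regular $U$ and $p\le4$,*
$$\|\mathcal KU\|_{[p]}\le C\sqrt\Lambda\,\|U\|_{[p+2]},\qquad\|\nabla\operatorname{div}\mathcal KU\|_{[p]}\le C\Lambda\|U\|_{[p+4]}.\tag{8}$$

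*Proof.* On degrees at most $k$, Lemma 3 bounds the squared operator norms of $\mathsf D$ and $\mathsf D^\top$ by $2(n+k)$ and $2(m+k)$.

The adjoint of $\operatorname{div}\mathcal K$ sends a scalar $u$ of degree $k-3$ to $\mathcal C(\delta)u$. Take $\|u\|_\gamma=1$ and apply (3) to each entry. There are four terms.

- For $j=0$, we get $\|\mathcal K\nabla u\|_\gamma^2\le4k(m+k)(n+k)$.
- For $j=1$, (6) gives at most
$$3\big(m\|\mathsf D^\top\nabla u\|_\gamma^2+\|\nabla^2u\|_\gamma^2+n\|\mathsf D(\nabla u)^\top\|_\gamma^2\big)\le Ckm(m+k).$$
- For $j=2$, the array $\nabla^2\mathcal C(z)$ is a sum of six arrays, each consisting of zeros and $d$ copies of every entry of $z$. This contributes at most $Cdk$.
- For $j=3$, the array $\nabla^3\mathcal C$ is a sum of six zero-one arrays with $d^2$ ones each. This contributes at most $Cd^2$.

Adding these and using $n\le m$ proves (7).

For (8), first let $\tau\ge1$. Write $\tilde U(z)=U(M_0+\tau z)$, so that $\nabla_W=\eta\nabla_z$. We have
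$$\eta^4(m+k)(n+k)\le\Lambda(1+\eta^2k)^2,\qquad\eta^6(k^3+km^2+d^2)\le\Lambda^2(1+\eta^2k)^3 .$$
Summing over the Hermite components of $\tilde U$ and applying (2) gives
$$\|\mathcal KU\|^2\le C\Lambda\sum_{j\le2}\|\nabla^jU\|^2,\qquad\|\operatorname{div}\mathcal KU\|^2\le C\Lambda^2\sum_{j\le3}\|\nabla^jU\|^2 .$$
If $\tau<1$, then $\Lambda\ge d$, and the same bounds follow from the pointwise inequalities $|\mathcal KU|\le\sqrt d\,|\nabla^2U|$ and $|\operatorname{div}\mathcal KU|\le d\,|\nabla^3U|$.

Apply these bounds to each partial derivative of $U$, sum the squares, and take the supremum over $M_0$. ∎

The next lemma shows that a low-rank perturbation smooths in all $d$ directions on average, although its law may be singular.

**Lemma 5 (Low-Rank Smoothing).** *Let $A',B'$ be independent standard Gaussian matrices of sizes $m\times q$ and $n\times q$, with $q\ge4$ even. For regular array-valued $F$ and $s>0$, put $QF(W)=\mathbb EF(W+sA'B'^\top)$. Then*
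$$\|\nabla QF\|_{[0]}^2\le\frac{s^{-2}+n\tau^{-2}}{q/2-1}\|F\|_{[0]}^2\qquad\text{if }\tau>0,\tag{9}$$
$$\|\nabla QF\|_{[0]}^2\le\frac{s^{-2}}{q-n-1}\|F\|_{[0]}^2\qquad\text{if }q\ge n+2.\tag{10}$$

*Proof.* Let $Y=M+sA'B'^\top$, so that $\mathbb E|F(Y)|^2\le\|F\|_{[0]}^2$. It suffices to bound $\|\nabla QF\|^2$ by the stated multiples of $\mathbb EF(Y)^2$ for scalar $F$.

For (10), integration by parts in $A'$ gives
$$\nabla QF(M)=s^{-1}\mathbb E[A'B'^\top(B'B'^\top)^{-1}F(Y)\mid M].$$
The inverse Wishart mean is $\mathbb E(B'B'^\top)^{-1}=I/(q-n-1)$. So the entries of $A'B'^\top(B'B'^\top)^{-1}$ are orthogonal with variance $1/(q-n-1)$, and Bessel's inequality applies.

For (9), translate and rescale to $M_0=0$ and $\tau=1$. Let $R=(I+s^2B'B'^\top)^{-1}$. We first claim that, for $k\ge1$,
$$k\,\|\mathbb ER^{\otimes k}\|_{\rm op}\le\beta:=\frac{s^{-2}+n}{q/2-1}.\tag{11}$$

Split $B'=(B_1,B_2)$ into equal blocks and put $\Gamma=(B_1+\mathrm iB_2)/\sqrt2$. Since $B'B'^\top=\Gamma\Gamma^*+\overline{\Gamma\Gamma^*}$, we have
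$$0\preceq R\preceq\tilde R:=(I+s^2\Gamma\Gamma^*)^{-1}.$$
Hence $R^{\otimes k}\preceq\tilde R^{\otimes k}$.

The space $(\mathbb C^n)^{\otimes k}$ is a direct sum of irreducible $GL_n(\mathbb C)$-modules, each also irreducible under $U(n)$. Each contains a unit highest weight vector $w$. This satisfies $T^{\otimes k}w=\prod_jT_{jj}^{\nu_j}w$ for all invertible upper triangular $T$, where the integers $\nu_j\ge0$ sum to $k$ (Fulton and Harris, 1991).

The Hermitian operator $\mathbb E\tilde R^{\otimes k}$ preserves each module and commutes with $U(n)$. By Schur's lemma it is a scalar on each module. Using the Cholesky factorisation $\tilde R=T^*T$, that scalar is
$$\mathbb E|T^{\otimes k}w|^2=\mathbb E\prod_j|T_{jj}|^{2\nu_j}\le\mathbb E\prod_j\tilde R_{jj}^{\nu_j}\le\mathbb E\tilde R_{11}^k.$$
The last step is Hölder's inequality.

Let $\zeta^*$ be the first row of $\Gamma$, and let $\Gamma'$ consist of the other rows. The Schur complement formula gives $\tilde R_{11}=1/(1+\xi)$, where
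$$\xi=s^2\zeta^*(I+s^2\Gamma'^*\Gamma')^{-1}\zeta\ge\frac{s^2|\zeta|^2}{1+s^2|\Gamma'\zeta|^2/|\zeta|^2}$$
by Jensen's inequality. Now $k(1+\xi)^{-k}\le1/\xi$. Also $\mathbb E[|\Gamma'\zeta|^2\mid\zeta]=(n-1)|\zeta|^2$ and $\mathbb E|\zeta|^{-2}=1/(q/2-1)$. These prove (11).

Next let $M'$ be a conditionally independent copy of $M$ given $(Y,B')$. Given $B'$, the matrices $M,M'$ are jointly Gaussian, each is standard, and their cross-covariance is $I_m\otimes R$. Let $u$ be a centred polynomial, and represent each $u_k$ isometrically by a symmetric tensor $v_k$. Wick's formula and (11) give
$$\mathbb E\big(\mathbb E[u(M)\mid Y,B']\big)^2=\mathbb E[u(M)u(M')]=\sum_kv_k^\top\,\mathbb E(I_m\otimes R)^{\otimes k}\,v_k\le\beta\sum_k\frac{\|u_k\|^2}k .$$
Since $\langle u,QF\rangle=\mathbb E[u(M)F(Y)]$, Cauchy–Schwarz yields
$$\langle u,QF\rangle^2\le\beta\,\mathbb EF(Y)^2\sum_k\frac{\|u_k\|^2}k .$$
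Take $u=\sum_{k\le K}k(QF)_k$ and let $K\to\infty$. This gives $\|\nabla QF\|^2\le\beta\,\mathbb EF(Y)^2$. ∎

### D.2 Expansion in the Rank

**Lemma 6.** *Let $f$ be regular with $|f|\le1$. Then $\|\mathcal K\nabla J\|\le C\sqrt\Lambda$. If $r\ge200\Lambda$, then also*
$$\|\hat g-\nabla J\|\le\frac{C\Lambda}r,\qquad\Big\|\hat g-\nabla J-\frac1r\Big(\mathcal K\nabla J+\frac14\nabla P(\partial)J\Big)\Big\|\le\frac{C\Lambda^2}{r^2}.$$

*Proof.* Bessel's inequality gives
$$\|\nabla\,\mathbb EF(\cdot+sG)\|_{[0]}\le s^{-1}\|F\|_{[0]}.\tag{12}$$
Splitting $G$ into nine independent parts of equal variance shows that $\|\nabla J\|_{[8]}\le C$. The first claim follows from (8).

For $0<t\le1$, put
$$X_t=\sqrt t\,E+\sqrt{1-t}\,G,\qquad J_t=\mathbb Ef(\cdot+X_t),\qquad g_t=t^{-1/2}\mathbb E[E\,f(\cdot+X_t)].$$
Apply Lemma 1, with noise scale $\sqrt t$, to $\mathbb Ef(\cdot+\sqrt{1-t}\,G)$. This gives $g_t-\nabla J_t=(t/r)\mathcal Kg_t$. Differentiating in $t$ and integrating by parts in $G$ gives $\partial_tJ_t=\frac12\operatorname{div}(g_t-\nabla J_t)$. Therefore
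$$g_t-\nabla J=\frac tr\mathcal Kg_t+\frac1{2r}\int_0^tv\,\nabla\operatorname{div}\mathcal Kg_v\,dv.\tag{13}$$

We claim that $\|g_t\|_{[8]}\le Ct^{-1/2}$. For $t\le\frac12$, this follows from (1) and (12) by splitting the Gaussian part into eight pieces.

For $t>\frac12$, choose an even $q\in[r/10,r/9]$. Let $E^{(0)}$ be the contribution to $E$ of the first $q$ columns of $A$ and $B$. By exchangeability,
$$g_t=t^{-1/2}\,\frac rq\,\mathbb E[E^{(0)}f(\cdot+X_t)].$$
Separating eight further blocks of $q$ columns gives $g_t=Q^8F$, with $s^2=t/r$. Here $F$ is regular, and $|F|\le\sqrt{r/(qt)}\le C$ by Bessel's inequality.

If $\tau\ge1$, then $n\tau^{-2}\le\Lambda\le r$, and we use (9). If $\tau<1$, then $n\le r/200$, and we use (10). In both cases $\nabla Q$ has norm at most $C$ for $\|\cdot\|_{[0]}$. Since $\nabla^jQ^8=Q^{8-j}(\nabla Q)^j$, the claim follows.

Now (8) and (13) give $\|g_t-\nabla J\|_{[4]}\le C\Lambda/r$ for all $t$. At $t=1$ this bounds $\hat g-\nabla J$. Finally, set $t=1$ in (13) and replace $g_1$ and $g_v$ on the right by $\nabla J$. By (8), this changes the right side by at most $C\Lambda^2/r^2$. ∎

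### D.3 The Matching Lower Bound

We allow complex $f$ here. This affects only constants, since we may pass to real and imaginary parts. By translation, take $M_0=0$.

**Lemma 7.** *There is a universal $\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$, some regular $f$ with $|f|\le1$ satisfies $\|\nabla P(\partial)J\|\ge c\Lambda$.*

*Proof.* Put $\kappa^2=1+\tau^2$ and $\ell=\kappa^4+\kappa^2m+\kappa d$. Since $\eta\asymp1/\kappa$, we have $\Lambda\asymp\ell/\kappa^4$. Take $f(W)=\varphi(W/\kappa)$ and set $\psi=P(\partial)\varphi$. Mehler's formula gives, with $0^0=1$,
$$\|\nabla P(\partial)J\|^2=\kappa^{-10}\sum_{k\ge1}k(1-\kappa^{-2})^{k-1}\|\psi_k\|_\gamma^2.\tag{14}$$

Expectations below are under the standard Gaussian law. The polynomials $P(z)$ and $z_{11}P(z)$ have nonnegative integer coefficients summing to $d^2$. The Hermite polynomials $\delta^\alpha1$ are orthogonal with squared norms $\alpha!\ge1$. So $H=P(\delta)1$ and $H'=\delta_{11}H$ both have norm at least $d$.

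*Step 1: making $\psi$ large.* Let $\varphi=e^{\mathrm i\kappa h}$, where $h$ is a real polynomial of degree at most four with $\|h\|_\gamma=1$. By hypercontractivity, each fixed moment of $|\nabla^jh|$ is bounded by a constant. The chain rule gives
$$\bar\varphi\,\psi=\sum_{j=1}^4(\mathrm i\kappa)^jT_j,$$
where the $T_j$ are real, $T_1=P(\partial)h$, and $T_3=\frac12\operatorname{tr}\big((\nabla^2P)(\nabla h)\,\nabla^2h\big)$. We use $\|\psi\|_\gamma\ge|\mathbb E\bar\varphi\psi|$ for two choices of $h$.

- Take $h=H/\|H\|_\gamma$. Then $T_1$ is the constant $\|H\|_\gamma\ge d$. By (6), $|\nabla^2P(z)|\le12\sqrt m\,|z|^2$. The imaginary part therefore gives
$$\|\psi\|_\gamma\ge\kappa d-C\kappa^3\sqrt m\ge\kappa d-C(\kappa^4+\kappa^2m).$$
- Take $h=(\sum_iz_{i1}^2-m)/\sqrt{2m}$. Then $P(\partial)$ acts as the squared Laplacian in the first column, so $T_2=2m+4$ and $T_4=|\nabla h|^4$. The real part gives
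$$\|\psi\|_\gamma\ge2\kappa^2m-C\kappa^4.$$

For the better of these two choices, $\ell\le C(\|\psi\|_\gamma+\kappa^4)$. If $\Lambda_0$ is large enough, this gives $\|\psi\|_\gamma\ge c\ell$.

*Step 2: locating its degrees.* The chain rule and hypercontractivity give $\|\nabla^j\varphi\|_\gamma\le C\kappa^j$ for $j\le5$. Put $x_k=k/\kappa^2$. By (2) and (7),
$$\sum_k(1+x_k)^5\|\varphi_k\|_\gamma^2\le C,\qquad\|\psi_{k-4}\|_\gamma^2\le C\ell^2x_k(1+x_k)^3\|\varphi_k\|_\gamma^2 .$$
For $b\ge1$, the indices with $x_k\notin[1/b,b]$ therefore contribute at most $C\ell^2/b$ to $\|\psi\|_\gamma^2$. Fix a universal $b$ for which the remaining indices carry at least half of $\|\psi\|_\gamma^2$.

Suppose $\kappa^2\ge8b$. The remaining indices then satisfy $k-4\ge\kappa^2/(2b)$ and $(1-\kappa^{-2})^{k-5}\ge e^{-2b}$. So (14) is at least $c\ell^2/\kappa^8\ge c\Lambda^2$.

*Step 3: bounded $\kappa$.* If $\kappa^2<8b$, use instead $\varphi=\tanh h'$, where $h'=H'/\|H'\|_\gamma$. Hypercontractivity and the Paley–Zygmund inequality give $\mathbb E[h'\tanh h']\ge c$. Hence
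$$\|\psi_1\|_\gamma\ge\mathbb E[\partial_{11}P(\partial)\varphi]=\mathbb E[H'\varphi]\ge cd .$$
Since $\Lambda\le4d$, the term $k=1$ of (14) suffices. ∎

**Proof of Theorem 3.** Denote the supremum by $\mathcal E(m,n)$.

*Upper bound.* By (1), $\mathcal E\le2$, which settles the case $r<200\Lambda$. Otherwise Lemma 6 gives the bound for regular $f$. Any Borel $f$ with $|f|\le1$ can be approximated by $C_c^\infty$ functions bounded by one, in $L^2$ of the sum of the laws of $M+E$ and $M+G$. By (1), both updates then converge in $\|\cdot\|$, so the bound extends to $f$.

*Lower bound.* By (4), $\mathcal E\ge c/r$ always. If $\Lambda\ge\Lambda_0$ and $r\ge200\Lambda$, Lemmas 6 and 7 give
$$\mathcal E\ge\frac{c\Lambda-C\sqrt\Lambda}r-\frac{C\Lambda^2}{r^2}.$$
Use the first bound for bounded $\Lambda$ and the second for large $\Lambda$. We obtain a universal $\epsilon>0$ such that $\mathcal E\ge c\Lambda/r$ whenever $\Lambda\le\epsilon r$.

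Suppose finally that $\Lambda>\epsilon r$. If $\epsilon r<4$, then $\mathcal E\ge c/r\ge c\epsilon/4$. Otherwise, decrease $m$ and $n$ one at a time towards $(1,1)$, where $\Lambda\le4$. Each step reduces $\Lambda$ by a factor of at most two, so some $(m',n')$ has $\Lambda\in[\epsilon r/2,\epsilon r]$.

For a fitness depending only on an $m'\times n'$ block, that block of each update equals the update of the smaller problem. Hence $\mathcal E(m,n)\ge\mathcal E(m',n')\ge c\epsilon/2$. ∎
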